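# Limits to the weakening of metric subregularity in the sum rule for second-order contingent derivatives

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anh derived a sum rule for second-order contingent derivatives from proto-differentiability and metric subregularity. We ask whether the subregularity can be replaced by an error bound with a concave gauge $\omega$. For maps whose graphs are $C^{1,\eta}$ manifolds without boundary, every such replacement either makes the rule false or is equivalent to the original hypothesis. In normed spaces, the second alternative occurs exactly when $\omega(t\eta(t))/t\to0$ as $t\to0^+$. In finite dimensions, it occurs exactly when the lower limit of this quotient is zero. Thus, for $C^{1,1}$ graphs, Hölder subregularity of any order above $1/2$ is already metric subregularity, while order $1/2$ does not give the rule. We also prove a converse for individual pairs in finite dimensions. Under Anh's TP-derivative condition, Hölder subregularity and sufficient smoothness of the graphs, the rule in one non-vacuous direction forces metric subregularity.

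**Key words:** second-order contingent derivative, sum rule, metric subregularity, Hölder error bound, TP-derivative, generalized perturbation map

## INTRODUCTION

In [1], Anh revised the second-order sum rule of Li and Liao [2]. One inclusion was obtained from a condition on asymptotic second-order TP-derivatives. For the other, semi-differentiability was replaced by proto-differentiability and a metric subregularity condition on the two graphs. Related rules under metric subregularity, or its directional version, appear in [3–5].

The next step would be to replace the linear error bound by a Hölder or general nonlinear one, in the sense of [6]. Fractional orders are already used in second-order optimality conditions [7] and in the analysis of the Levenberg–Marquardt method [8]. We show that this step gains nothing when the graphs are smooth manifolds.

Theorem 3.1 determines all concave gauges that guarantee the sum rule for $C^{1,\eta}$ graphs, and shows that each of them implies metric subregularity. Its main ingredient is a self-improvement property of error bounds for smooth equations (Proposition 3.2), which needs no completeness, closed range or splitting assumption. Theorem 3.2 concerns a single pair in finite dimensions, with $C^{k,\alpha}$ graphs, $k\ge2$, that is Hölder subregular of order $\theta$ and satisfies the TP-derivative condition. Metric subregularity is then necessary for the rule in the zero direction if $\theta(k+\alpha)>1$, and in any non-vacuous direction if $\theta(k+\alpha)\ge2$. Neither constant can be lowered.

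The closest earlier results we know concern smooth equations in finite dimensions. Behling and Iusem [9] proved that a linear error bound makes the solution set a manifold. Izmailov, Kurennoy and Solodov [10] characterized that bound by the tangent cone formula together with Clarke regularity of the solution set. Here we start from a nonlinear bound and assume no regularity of the solution set. To our knowledge, the resulting implications are new. For the opposite type of inclusion, a first-order necessity result is given in [11]. Our proofs borrow two standard tools: the $K$-functional of real interpolation [12], and the estimation of a smooth function from the density of its zeros [13].

Section 2 fixes the notation. Section 3 contains the results, an application to generalized perturbation maps, and examples.

## PRELIMINARIES

The spaces $X,Y$ are normed, and products carry the sum norm. Open and closed balls are written $B(a,\rho)$ and $\bar B(a,\rho)$, and $\operatorname{gr}F$ is the graph of $F:X\to2^Y$.

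**Definition 2.1** (see [1]). The second-order contingent set of $S$ at $a\in S$ in the direction $w$ is
$$T^2(S,a,w):=\Big\{u\ \Big|\ \liminf_{t\to0^+}t^{-2}d\big(a+tw+\tfrac{t^2}2u,S\big)=0\Big\}.$$
Replacing $\liminf$ by $\lim$ gives the adjacent set $T^{b(2)}(S,a,w)$. The contingent cone is $T(S,a):=T^2(S,a,0)$.

The second-order contingent derivative $D^2F(x,y,w,r)$ is the map with graph $T^2(\operatorname{gr}F,(x,y),(w,r))$. If this set equals the corresponding adjacent set, $F$ is *second-order proto-differentiable* in the direction $(w,r)$.

**Definition 2.2** ([1]). We write $v\in D^2_{TP}F(x,y,w,r)(u)$ if there are $t_n,h_n>0$ and $(u_n,v_n)\to(u,v)$ such that
$$x_n:=x+t_nw+\tfrac{t_nh_n}2u_n\to x,\qquad y+t_nr+\tfrac{t_nh_n}2v_n\in F(x_n).$$

**Remark 2.1.** (i) If $(0,v)\in T(\operatorname{gr}F,(x,y))$, then $v\in D^2_{TP}F(x,y,w,r)(0)$. Indeed, let $(x,y)+s_n(u_n,v_n)\in\operatorname{gr}F$ with $s_n\to0^+$ and $(u_n,v_n)\to(0,v)$. Take $t_n=s_n^2$, $h_n=2/s_n$ and the vectors $(u_n-s_nw,v_n-s_nr)$.

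(ii) For a $C^2$ submanifold of a finite-dimensional space, $T^2=T^{b(2)}$, and this set is empty or a translate of the tangent space (see [14, Proposition 13.13]).

**Definition 2.3.** A *gauge* is a continuous, concave, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$.

For any gauge, $\omega(t)/t$ is nonincreasing. Hence $\omega(Mt)\le M\omega(t)$ for $M\ge1$, and $t\le C\omega(t)$ on bounded intervals. We use these facts without comment.

A *pair* consists of maps $G_1,G_2:X\to2^Y$ and reference points $(x,y_i)\in\operatorname{gr}G_i$. Put
$$S:=\operatorname{gr}G_1\times\operatorname{gr}G_2,\qquad g(x',y',x'',y''):=x'-x'',$$
$$\Sigma:=S\cap g^{-1}(0),\qquad \xi_0:=(x,y_1,x,y_2).$$

**Definition 2.4.** The pair is *$\omega$-subregular* if, for some $\mu>0$,
$$d(\xi,\Sigma)\le\mu\,\omega(\|g(\xi)\|)\quad\text{for all }\xi\in S\text{ near }\xi_0 .$$
For $\omega(t)=t^\theta$, $0<\theta\le1$, it is *Hölder subregular of order $\theta$*. For $\omega(t)=t$, it is *metrically subregular*, which is the hypothesis of [1].

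**Definition 2.5.** Let $\eta$ be a gauge. A single-valued map $\varphi$ is of class $C^{k,\eta}$ if it is $k$ times Fréchet differentiable and $\|D^k\varphi(a)-D^k\varphi(b)\|\le L\eta(\|a-b\|)$ for some $L$. We write $C^{k,\alpha}$ when $\eta(t)=t^\alpha$, $0<\alpha\le1$.

A pair *has $C^{k,\eta}$ graphs* if, for $i=1,2$, some neighborhood of $(x,y_i)$ in $\operatorname{gr}G_i$ is the image of a ball $B(0,\rho)$ of a normed space under a bi-Lipschitz $C^{k,\eta}$ map $\varphi_i$ with $\varphi_i(0)=(x,y_i)$.

In finite dimensions, this says that the graphs are locally $C^{k,\eta}$ submanifolds without boundary. Inverses of smooth maps and normal cone maps of smooth manifolds are typical instances.

## MAIN RESULTS

Let $G:=G_1+G_2$, and fix a direction $(w,r_1,r_2)$. We abbreviate
$$D^2G_i:=D^2G_i(x,y_i,w,r_i),\qquad D^2G:=D^2G(x,y_1+y_2,w,r_1+r_2),$$
and similarly for $D^2_{TP}$. The sum rule and the TP-derivative condition of [1] are
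$$D^2G_1(u)+D^2G_2(u)\subseteq D^2G(u)\quad\text{for all }u\in X,\tag{1}$$
$$D^2_{TP}G_1(0)\cap\big(-D^2_{TP}G_2(0)\big)=\{0\}.\tag{2}$$
We call the direction *non-vacuous* if the left side of (1) is nonempty for some $u$. The following result is our starting point.

**Proposition 3.1** ([1, Propositions 3.5 and 3.3]). *(i) If the pair is metrically subregular and $G_2$ is second-order proto-differentiable in the direction $(w,r_2)$, then (1) holds.*

*(ii) If $Y$ is finite dimensional and (2) holds, then the inclusion opposite to (1) holds.*

We first show that some nonlinear error bounds imply linear ones.

**Proposition 3.2.** *Let $E,W$ be normed spaces and $\omega,\eta$ gauges. Let $f$ be a $C^{1,\eta}$ map from a neighborhood of $0\in E$ to $W$, with $f(0)=0$, and put $\Omega:=f^{-1}(0)$. Suppose that*
$$d(e,\Omega)\le\mu\,\omega(\|f(e)\|)\quad\text{for all }e\text{ near }0,\tag{3}$$
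$$\lim_{t\to0^+}\frac{\omega(t\eta(t))}{t}=0.\tag{4}$$
*Then there is $\kappa>0$ such that $d(e,\Omega)\le\kappa\|f(e)\|$ for all $e$ near $0$.*

*Proof.* Choose $\rho>0$ and $L\ge1$ such that (3) holds on $B(0,3\rho)$ and
$$\|f(z+h)-f(z)-Df(z)h\|\le L\|h\|\eta(\|h\|)\tag{5}$$
for $z,z+h\in B(0,3\rho)$. By (4), there is $t_0\in(0,\rho)$ such that $81L\mu\,\omega(t\eta(t))<t/20$ for $0<t\le t_0$. Set $\varepsilon_0:=80L\eta(t_0)$. In the first two steps, $z\in\Omega\cap B(0,\rho)$ is arbitrary and $A:=Df(z)$.

*Step 1.* If $0<\|Ah\|<\varepsilon_0\|h\|$, then there is $h'$ with
$$\|h-h'\|\le\tfrac1{20}\|h\|,\qquad\|Ah'\|\le\tfrac1{20}\|Ah\|.\tag{6}$$
To prove this, assume $\|h\|=1$ and choose $t\in(0,t_0)$ with $\|Ah\|=80L\eta(t)$. By (5), $\|f(z+th)\|\le81Lt\eta(t)$, so (3) gives $d(z+th,\Omega)<t/20$. Thus $z+th'\in\Omega$ for some $h'$ with $\|h-h'\|<1/20$. Since $\|h'\|\le2$, applying (5) to the two zeros $z$ and $z+th'$ yields
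$$\|Ah'\|\le4L\eta(t)=\tfrac1{20}\|Ah\|.$$

*Step 2.* For every $h\in E$, there are $v_n\in E$ with
$$Av_n\to Ah,\qquad\limsup_n\|v_n\|\le\min\{\|h\|,\ \|Ah\|/\varepsilon_0\}.\tag{7}$$
For $\lambda>0$, define
$$K_\lambda(h):=\inf_{v\in E}\big(\|v\|+\lambda\|A(h-v)\|\big),\qquad N(h):=(\|h\|\,\|Ah\|)^{1/2}.$$
The function $K_\lambda$ is a seminorm, and
$$K_\lambda(h)\le\min\{\|h\|,\lambda\|Ah\|\}\le\sqrt\lambda\,N(h).$$
Hence the least constant $c_\lambda\ge0$ with $K_\lambda\le c_\lambda N$ is finite.

Let $N(h)>0$. If $\|Ah\|\ge\varepsilon_0\|h\|$, then $K_\lambda(h)\le\|h\|\le\varepsilon_0^{-1/2}N(h)$. Otherwise, take $h'$ from (6). Both $N(h')$ and $N(h-h')$ are at most $\frac{\sqrt{21}}{20}N(h)\le\frac14N(h)$, so $K_\lambda(h)\le\frac12c_\lambda N(h)$. It follows that $c_\lambda\le\max\{\varepsilon_0^{-1/2},c_\lambda/2\}$. Therefore
$$K_\lambda\le\varepsilon_0^{-1/2}N\quad\text{for every }\lambda>0.$$

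Now put $K_\infty(h):=\sup_\lambda K_\lambda(h)\le\|h\|$, and choose $v_n$ with
$$\|v_n\|+n\|A(h-v_n)\|\le K_\infty(h)+1/n.$$
Then $Av_n\to Ah$ and $\limsup\|v_n\|\le K_\infty(h)$. Moreover,
$$K_\lambda(h)\le\varepsilon_0^{-1/2}N(v_n)+\lambda\|A(h-v_n)\|.$$
Letting $n\to\infty$ and then $\lambda\to\infty$ gives $K_\infty(h)^2\le K_\infty(h)\|Ah\|/\varepsilon_0$. This proves (7).

*Step 3.* Let $\|e\|<\rho/3$ and $\delta:=d(e,\Omega)>0$. Note that $\delta\le\|e\|$. Choose $z\in\Omega$ with $\|e-z\|\le2\delta$, so that $\|z\|<\rho$. Apply Step 2 to $h:=e-z$.

For large $n$, we have $\|h-v_n\|\le5\delta$, and (5) and (7) give $\|f(e-v_n)\|\le26L\delta\eta(\delta)$. Also, $\|Ah\|\le\|f(e)\|+4L\delta\eta(\delta)$ by (5). Since $\delta\le\|v_n\|+d(e-v_n,\Omega)$, we obtain
$$\delta\le\frac{\|f(e)\|}{\varepsilon_0}+\frac{4L\delta\eta(\delta)}{\varepsilon_0}+26L\mu\,\omega(\delta\eta(\delta)).$$
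By (4), the last two terms add up to at most $\delta/2$ when $\|e\|$ is small. The conclusion holds with $\kappa=2/\varepsilon_0$. ∎

**Remark 3.1.** For equations with a Lipschitz derivative, as considered in [8], a local Hölder error bound of order $\theta\in(1/2,1]$ is therefore equivalent to the usual local error bound.

In finite dimensions, we can argue more geometrically. Let $X,Y$ be finite dimensional, and let the pair be $\omega$-subregular with $C^{k,\eta}$ graphs. Let $T$ be the tangent space of $S$ at $\xi_0$, and put $V:=T\cap\ker g$. Choose linear projections $P$ of $X$ onto $g(T)$ and $\Pi$ of $(X\times Y)^2$ onto $V$.

The map $Pg:S\to g(T)$ is a submersion at $\xi_0$. Hence $M:=\{\xi\in S\mid Pg(\xi)=0\}$ is locally a $C^{k,\eta}$ manifold with tangent space $V$ at $\xi_0$, and
$$d(\xi,M)\le C\|g(\xi)\|\quad\text{for }\xi\in S\text{ near }\xi_0.\tag{8}$$
Parametrize $M$ near $\xi_0$ by the $C^{k,\eta}$ map $\psi$, defined near $0\in V$, that satisfies $\Pi(\psi(b)-\xi_0)=b$. Put
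$$f_0:=g\circ\psi,\qquad\Omega_0:=f_0^{-1}(0).$$
Then $f_0(0)=0$ and $Df_0(0)=0$. Since $\Sigma\subseteq M$, the sets $\Sigma$ and $\psi(\Omega_0)$ coincide near $\xi_0$. Applying $\Pi$ in Definition 2.4 gives, with a new constant $\mu$,
$$d(b,\Omega_0)\le\mu\,\omega(\|f_0(b)\|)\quad\text{for }b\in V\text{ near }0.\tag{9}$$

By the equivalence of norms in finite dimensions, there is $C_1\ge1$ such that
$$\max_{\bar B(0,2)}\big(\|p\|+\|Dp\|\big)\le C_1\max_{\bar B(0,1)}\|p\|\tag{10}$$
for all polynomials $p:V\to X$ of degree at most $k$. Set $\varepsilon:=1/(2C_1)$. Call $b\in V$ *$\delta$-full* if $d(\cdot,\Omega_0)\le\varepsilon\delta$ on $\bar B(b,\delta)$.

**Proposition 3.3.** *In this finite-dimensional setting, suppose that $b_n\to0$, $\delta_n\to0^+$, each $b_n$ is $\delta_n$-full, and $\omega(\delta_n^k\eta(\delta_n))/\delta_n\to0$. Then the pair is metrically subregular.*

*Proof.* Choose $\rho>0$ such that $f_0$ is $C^{k,\eta}$ and (9) holds on $B(0,3\rho)$. Let $\delta=\delta_n<\rho/2$, and let $b\in B(0,\rho)$ be $\delta$-full. The Taylor polynomial $p$ of degree $k$ of $f_0$ at $b$ satisfies
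$$\|f_0-p\|\le\Delta:=L\delta^k\eta(\delta)\quad\text{on }\bar B(b,2\delta),$$
where $L$ does not depend on $b$ or $n$.

Let $m$ be the maximum of $\|p\|$ on $\bar B(b,\delta)$. Every point of this ball is within $\varepsilon\delta$ of a zero of $f_0$, and $\|p\|\le\Delta$ at that zero. After rescaling, (10) gives $m\le\Delta+\varepsilon C_1m$, so $m\le2\Delta$. A second use of (10) gives
$$\|f_0\|\le(2C_1+1)\Delta\quad\text{on }\bar B(b,2\delta).$$
By (9), $d(\cdot,\Omega_0)\le\varepsilon\delta$ on $\bar B(b,2\delta)$ for all large $n$, uniformly in $b$. Thus every point of $\bar B(b,\delta)$ is again $\delta$-full.

Starting at $b_n$ and moving along segments, we find that all points of $B(0,\rho)$ are $\delta_n$-full. Letting $n\to\infty$ shows that $f_0=0$ on $B(0,\rho)$. Hence $\Sigma=M$ near $\xi_0$, and (8) is the required estimate. ∎

We turn to counterexamples. Let $f:E\to W$ be $C^1$ near $0$, with $f(0)=0$ and $\Omega:=f^{-1}(0)$. The *pair associated with $f$* has $X=E\times W$, $Y=\mathbb R$, reference points at the origin, and
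$$G_1(e,v):=\begin{cases}\{0\},&v=0,\\ \emptyset,&\text{otherwise},\end{cases}\qquad
G_2(e,v):=\begin{cases}\{0\},&v=f(e),\\ \emptyset,&\text{otherwise}.\end{cases}$$
Its graphs are as smooth as $f$.

**Lemma 3.1.** *(i) This pair is $\omega$-subregular if and only if (3) holds for some $\mu$.*

*(ii) Suppose that $f(ta)=o(t^2)$ as $t\to0^+$, and take $w=(a,0)$, $r_1=r_2=0$. Then both maps are second-order proto-differentiable in this direction, (2) holds, and (1) is equivalent to*
$$\ker Df(0)\subseteq T^2(\Omega,0,a).\tag{11}$$

*Proof.* (i) A point of $S$ has the form $\xi=((e',0),0,(e,f(e)),0)$, and $g(\xi)=(e'-e,-f(e))$. Near the origin,
$$d(e,\Omega)\le d(\xi,\Sigma)\le C\big(\|e'-e\|+d(e,\Omega)\big).$$
The right inequality gives sufficiency. The left one, with $e'=e$, gives necessity.

(ii) Continuity of $Df$ yields $f(ta+\frac{t^2}2u')=\frac{t^2}2Df(0)u+o(t^2)$ as $t\to0^+$ and $u'\to u$. Thus both second-order sets of $\operatorname{gr}f$ in the direction $w$ equal $\operatorname{gr}Df(0)$. Those of $E\times\{0\}$ equal $E\times\{0\}$. Since $G$ has domain $\Omega\times\{0\}$, the rule (1) reduces to (11). Finally, all nonempty values are $\{0\}$ and $r_i=0$, so $D^2_{TP}G_i(0)=\{0\}$. ∎

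**Proposition 3.4.** *Let $\omega,\eta$ be gauges with $\limsup_{t\to0^+}\omega(t\eta(t))/t>0$. Then there are an $\omega$-subregular pair with $C^{1,\eta}$ graphs and a direction in which both maps are second-order proto-differentiable, (2) holds, and (1) fails. One can take $Y=\mathbb R$ and $X$ isomorphic to $\ell^2$. If the lower limit is also positive, one can take $X=\mathbb R^3$.*

*Proof.* Suppose first that $\omega(t\eta(t))\ge ct$ for some $c>0$ and all small $t$. On $\mathbb R^2$, put
$$f(e_1,e_2):=\int_0^{|e_2|}\eta(\tau)\,d\tau.$$
This function is $C^{1,\eta}$, and $\Omega=\mathbb R\times\{0\}$. Concavity gives $f(e)\ge\frac12|e_2|\eta(|e_2|)$, so $\omega(f(e))\ge\frac c2d(e,\Omega)$ near $0$. For $a=(1,0)$, we have $f(ta)=0$, $\ker Df(0)=\mathbb R^2$ and $T^2(\Omega,0,a)=\Omega$. Lemma 3.1 applies.

In the general case, choose $c>0$ and $\sigma_n>0$ such that
$$\sigma_{n+1}<\sigma_n/16,\qquad\omega(\sigma_n\eta_n)\ge c\sigma_n,\quad\text{where }\eta_n:=\eta(\sigma_n).$$
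Define $\Psi:\ell^2\to\ell^2$ by
$$\Psi(z)_n:=\sigma_n\eta_n\sin(z_n/\sigma_n).$$
Its derivative is the diagonal operator with entries $\eta_n\cos(z_n/\sigma_n)$. Since $\eta_n\min\{2,t/\sigma_n\}\le2\eta(t)$ for all $n$ and $t$, the map $\Psi$ is $C^{1,\eta}$.

We claim that
$$d(z,\Psi^{-1}(0))\le\tfrac3c\,\omega(\|\Psi(z)\|).\tag{12}$$
Let $\nu:=\|\Psi(z)\|>0$ and $d_n:=d(z_n,\pi\sigma_n\mathbb Z)$. Then
$$d_n\le\tfrac\pi2\min\{\sigma_n,\ |\Psi(z)_n|/\eta_n\}.$$
Let $j$ be the first index with $\sigma_j\eta_j\le\nu$. We have $\sum_{n\ge j}\sigma_n^2\le2\sigma_j^2\le2\omega(\nu)^2/c^2$. For $n<j$, concavity gives $\omega(\nu)/\nu\ge c/\eta_n$, whence
$$\sum_{n<j}|\Psi(z)_n|^2/\eta_n^2\le\omega(\nu)^2/c^2.$$
Therefore $\sum_nd_n^2\le\frac{3\pi^2}4\,\omega(\nu)^2/c^2$, which proves (12).

Next put $\tau_n:=\sqrt{\sigma_n}$. Take a smooth $\beta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define $\gamma:\mathbb R\to\ell^2$ by
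$$\gamma_n(t):=t^2\beta(t/\tau_n)\big(1-\beta(2t/\tau_{n+1})\big).$$
The function $\gamma_n$ equals $t^2$ on $[\tau_{n+1},\tau_n]$ and is supported in $[\tau_{n+1}/2,2\tau_n]$. Each $t$ lies in at most two supports. Also, $|\gamma_n'(t)|\le C|t|$ and $|\gamma_n''(t)|\le C$, uniformly in $n$. Hence $\gamma$ is $C^{1,1}$.

The map $f(t,z):=\Psi(z-\gamma(t))$ on $\mathbb R\times\ell^2$ is therefore $C^{1,\eta}$ near $0$. It satisfies (3) by (12). Moreover,
$$\|f(t,0)\|\le\sum_n\eta_n\gamma_n(t)=o(t^2),$$
because the at most two indices with $\gamma_n(t)\ne0$ tend to infinity as $t\to0^+$.

If $(t,z)\in\Omega$ and $t\in[\tau_{n+1},\tau_n]$, then $z_n\in t^2+\pi\sigma_n\mathbb Z$ and $t^2\le\sigma_n$, so $\|z\|\ge t^2$. Consequently $0\notin T^2(\Omega,0,(1,0))$. Thus (11) fails for $a=(1,0)$, and Lemma 3.1 completes the proof. ∎

These propositions give the following dichotomy.

**Theorem 3.1.** *Let $\omega,\eta$ be gauges. Let $\mathcal P$ be the class of all $\omega$-subregular pairs with $C^{1,\eta}$ graphs, between arbitrary normed spaces. The following are equivalent.*

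*(i) Every pair in $\mathcal P$ satisfies (1) in each direction in which $G_2$ is second-order proto-differentiable.*

*(ii) Every pair in $\mathcal P$ is metrically subregular.*

*(iii) $\displaystyle\lim_{t\to0^+}\omega(t\eta(t))/t=0$.*

*If $\mathcal P$ is restricted to finite-dimensional spaces, the same equivalence holds with $\liminf$ in place of $\lim$.*

*Proof.* In both settings, (ii) implies (i) by Proposition 3.1, and (i) implies (iii) by Proposition 3.4.

Assume (iii). Put $\Phi:=\varphi_1\times\varphi_2$ and $f:=g\circ\Phi$. The map $\Phi$ is bi-Lipschitz onto a neighborhood of $\xi_0$ in $S$, and $\xi_0\in\Sigma$. Hence $d(\Phi(e),\Sigma)$ and $d(e,f^{-1}(0))$ are comparable for $e$ near $0$. Proposition 3.2 now gives (ii).

In finite dimensions, suppose only that $\omega(\delta_n\eta(\delta_n))/\delta_n\to0$ for some $\delta_n\to0^+$. Since $f_0(0)=0$ and $Df_0(0)=0$, we have $\|f_0\|\le L\delta_n\eta(\delta_n)$ on $\bar B(0,\delta_n)$. By (9), the origin is $\delta_n$-full for large $n$. Proposition 3.3, with $k=1$, gives (ii). ∎

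**Corollary 3.1.** *(i) For pairs with $C^{1,\alpha}$ graphs, Hölder subregularity of order $\theta>1/(1+\alpha)$ is equivalent to metric subregularity. No order $\theta\le1/(1+\alpha)$ can replace metric subregularity in Proposition 3.1(i). Order $1/2$ fails even for polynomial graphs.*

*(ii) If $\omega(t)/t$ is unbounded near $0$, then $\omega$-subregularity cannot replace metric subregularity in Proposition 3.1(i), even for $C^1$ graphs with $X=\mathbb R^3$ and $Y=\mathbb R$.*

*Proof.* For (i), take $\omega(t)=t^\theta$ and $\eta(t)=t^\alpha$. When $\alpha=1$, the first construction in Proposition 3.4 is $f(e)=e_2^2/2$.

For (ii), the function $\omega^{-1}(t)/t$ tends to $0$ as $t\to0^+$, so it is majorized near $0$ by a gauge $\eta$. Then $\omega(t\eta(t))\ge t$ for small $t$, and Proposition 3.4 applies. ∎

Theorem 3.1 concerns whole classes of pairs. It leaves open whether a particular pair with a small Hölder order can satisfy the rule without being metrically subregular. Condition (2) and further smoothness exclude this.

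**Theorem 3.2.** *Let $X,Y$ be finite dimensional. Let the pair have $C^{k,\alpha}$ graphs, $k\ge2$, and be Hölder subregular of order $\theta$. Fix a non-vacuous direction $(w,r_1,r_2)$ in which (2) holds. Suppose that either*

*(a) the direction is zero and $\theta(k+\alpha)>1$, or*

*(b) $\theta(k+\alpha)\ge2$.*

*Then (1) holds in this direction if and only if the pair is metrically subregular.*

*Proof.* Sufficiency follows from Remark 2.1(ii) and Proposition 3.1(i). For necessity, assume (1), and put
$$s:=k+\alpha,\qquad\zeta:=(w,r_1,w,r_2),\qquad Q:=\{(u,v_1,u,v_2)\mid v_i\in D^2G_i(u)\}.$$
The set $Q$ is nonempty, so it is a translate of $V$ by Remark 2.1(ii).

*Step 1.* We show that $Q\subseteq T^2(\Sigma,\xi_0,\zeta)$, using the compactness argument of [1, Proposition 3.3]. Let $(u,v_1,u,v_2)\in Q$. By (1), there are $t_n\to0^+$, $u_n\to u$ and $v_{1n},v_{2n}\in Y$ with
$$v_{1n}+v_{2n}\to v_1+v_2,\qquad y_i+t_nr_i+\tfrac{t_n^2}2v_{in}\in G_i\big(x+t_nw+\tfrac{t_n^2}2u_n\big).$$
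Suppose that $\|v_{1n}\|\to\infty$ along a subsequence. We may assume that $v_{1n}/\|v_{1n}\|$ converges to a unit vector $z$. Then $v_{2n}/\|v_{1n}\|\to-z$. Taking $h_n=t_n\|v_{1n}\|$ in Definition 2.2 gives $z\in D^2_{TP}G_1(0)$ and $-z\in D^2_{TP}G_2(0)$, contrary to (2).

Hence, along a subsequence, $v_{in}\to v_i'\in D^2G_i(u)$, and $(u,v_1',u,v_2')\in T^2(\Sigma,\xi_0,\zeta)$. By both parts of Remark 2.1, $v_i-v_i'\in D^2_{TP}G_i(0)$. These two differences add up to zero, so they vanish by (2). This proves the inclusion.

Applying $\Pi$, we obtain
$$T^2(\Omega_0,0,a)=V,\qquad a:=\Pi\zeta.\tag{13}$$
Let $p$ be the Taylor polynomial of degree $k$ of $f_0$ at $0$. Near $0$, we have $\|f_0(b)-p(b)\|\le L\|b\|^s$.

*Step 2: case (a).* Here (13) says that $T(\Omega_0,0)=V$. If $p\ne0$, its lowest nonzero homogeneous part would vanish on $T(\Omega_0,0)$, which is impossible. Thus $p=0$. By (9), $d(\cdot,\Omega_0)\le C\delta^{\theta s}=o(\delta)$ on $\bar B(0,\delta)$. The origin is therefore $\delta$-full for small $\delta$, and Proposition 3.3 applies.

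*Step 3: case (b).* Write $p(ta+t^2v)=\sum_jt^jp_j(v)$, where the $p_j$ are polynomials. By (13), every $v\in V$ admits $t_n\to0^+$ and $v_n\to v$ with $f_0(t_na+t_n^2v_n)=0$. Consequently,
$$\Big\|\sum_jt_n^jp_j(v_n)\Big\|\le L(\|a\|+o(1))^s\,t_n^s.$$
Induction on $j$ shows that $p_j$ vanishes identically for all $j<s$. If $s$ is an integer, the same inequality then gives $\|p_s(v)\|\le L\|a\|^s$ for all $v$.

Put $C_0:=2L\|a\|^s+1$. For every fixed $R>0$ and all sufficiently small $t>0$, it follows that
$$\|f_0\|\le C_0t^s\quad\text{on }\bar B(ta,Rt^2).$$
Since $\theta s\ge2$, estimate (9) gives $d(\cdot,\Omega_0)\le\mu C_0^\theta t^2$ on this ball. The constant $C_0$ does not depend on $R$, so we may take $R:=\mu C_0^\theta/\varepsilon$. Then $ta$ is $Rt^2$-full for small $t$. As $\theta s>1$, Proposition 3.3 applies. ∎

We apply this to the generalized perturbation map of [1, 2],
$$H(x,z):=\{y\in D\mid z\in F(x,y)+K(y)\},$$
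where $D\subseteq Y$ is closed and convex, $F:X\times Y\to2^Z$ and $K:D\to2^Z$. Fix $z_1\in F(x,y)$, $z_2\in K(y)$ and a direction $(w,r,q_1,q_2)$. Derivatives of $F$ are taken at $(x,y,z_1)$ in the direction $(w,r,q_1)$, and those of $K$ at $(y,z_2)$ in the direction $(r,q_2)$. With $z=z_1+z_2$ and $q=q_1+q_2$, the sensitivity formula reads
$$D^2H(x,z,y,w,q,r)(u,p)=\{v\in T^2(D,y,r)\mid p\in D^2F(u,v)+D^2K(v)\}.\tag{14}$$
Put $\tilde K(x',y'):=K(y')$, with empty values for $y'\notin D$.

**Corollary 3.2.** *Let $X,Y,Z$ be finite dimensional, and let $\operatorname{gr}F$ and $\operatorname{gr}K$ be real-analytic submanifolds near the reference points. Suppose that*
$$D^2_{TP}F(0,0)\cap\big(-D^2_{TP}K(0)\big)=\{0\}$$
*and that the right side of (14) is nonempty for some $(u,p)$. Then (14) holds for all $(u,p)$ if and only if the pair $(F,\tilde K)$ is metrically subregular.*

*Proof.* The graph of $H$ is that of $F+\tilde K$ with the coordinates permuted. Also, $D^2\tilde K(u,v)=D^2K(v)$, and this set is empty unless $v\in T^2(D,y,r)$. Thus (14) is equality in (1) for $(F,\tilde K)$. This pair satisfies (2), because $D^2_{TP}\tilde K(0,0)\subseteq D^2_{TP}K(0)$. Sufficiency follows from Remark 2.1(ii) and Proposition 3.1.

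The Łojasiewicz inequality [15] states that a real-analytic map $f$ satisfies $d(e,f^{-1}(0))\le\mu\|f(e)\|^\theta$ near any of its zeros, for some $\mu>0$ and $\theta\in(0,1]$. Applied to $g$ in an analytic chart of $S$, it makes the pair Hölder subregular. Necessity now follows from Theorem 3.2(b) with $k$ large. ∎

The first two examples show that the constants in Theorem 3.2 cannot be lowered.

**Example 3.1.** Let $k\ge2$ and $s=k+\alpha$. On $\mathbb R$, put $f(e):=|e|^{3s}\sin(e^{-2})$, with $f(0):=0$. Near $0$, we have $|f^{(j)}(e)|\le C|e|^{3(s-j)}$ for $e\neq0$ and $j\le k+1$. For $|e'|\le|e|$, use the bound on $f^{(k)}$ when $|e-e'|\ge|e|^3$, and the mean value theorem otherwise. This shows that $f$ is $C^{k,\alpha}$ near $0$.

The distance $d(e,\Omega)$ is comparable to $|e|^3|\sin(e^{-2})|$. Hence the associated pair is Hölder subregular of order $1/s$, but not metrically subregular. Since $d(e,\Omega)=O(|e|^3)$, we have $T^2(\Omega,0,a)=\mathbb R$ for every $a$. By Lemma 3.1, both (1) and (2) hold for $w=(a,0)$, $r_1=r_2=0$, including the zero direction. Thus case (a) fails when $\theta(k+\alpha)=1$.

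**Example 3.2.** Let $m\ge3$ be odd, put $\lambda(t):=\log|t|\,\sin(\log|t|)$, and define
$$f(e_1,e_2):=e_2^m-e_1^{2m}\lambda(e_1),$$
extended continuously to $e_1=0$. The derivative of order $2m$ of $t^{2m}\lambda(t)$ is $O(|\log|t||)$. Hence $f$ is $C^{k,\alpha}$ near $0$ whenever $k+\alpha<2m$.

The zero set is the curve $e_2=e_1^2\lambda(e_1)^{1/m}$. The inequality $|b-c|^m\le2^{m-1}|b^m-c^m|$ gives Hölder subregularity of order $\theta=1/m$. The points $(0,e_2)$ show that metric subregularity fails.

Take $a=(1,0)$, so that $f(ta)=o(t^2)$. Given $u\in\mathbb R^2$, choose $\tau_n\to0^+$ with $\lambda(\tau_n)=(u_2/2)^m$, and $t_n\to0^+$ with $t_n+\frac12t_n^2u_1=\tau_n$. The zeros $(\tau_n,\frac12\tau_n^2u_2)$ show that $u\in T^2(\Omega,0,a)$. By Lemma 3.1, (1) and (2) hold in a non-vacuous direction. For $\theta=1/m$, case (b) therefore fails whenever $\theta(k+\alpha)<2$.

The last example shows the role of the remaining hypotheses.

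**Example 3.3.** (i) Condition (2) cannot be dropped from Theorem 3.2. On $\mathbb R$, let $\operatorname{gr}G_1=\{0\}\times\mathbb R$ and $G_2(x)=\{x^{1/3}\}$. Both graphs are analytic, and $G=G_1$. At the origin, the left side of (1) is empty unless $w=u=0$, and then the right side is $\mathbb R$. So (1) always holds, although the best order of subregularity is $1/3$.

(ii) Hölder subregularity need not improve for manifolds with boundary. Let $m\ge1$ be an integer. Let $G_1,G_2$ have the value $\{0\}$ on
$$A_1=\{e\in\mathbb R^3\mid e_2\ge0,\ e_3=0\},\qquad A_2=\{e\in\mathbb R^3\mid e_2\le e_1^{2m},\ e_3=e_1e_2\},$$
respectively, and empty values elsewhere. Then $A_1\cap A_2$ is the $e_1$-axis. If $e\in A_2$ is within $\delta$ of $A_1$, then $e_2\ge-\delta$ and $|e_1e_2|\le\delta$. When $e_2>0$, this gives $e_2^{2m+1}\le\delta^{2m}$. The pair is thus Hölder subregular of order $2m/(2m+1)$ at the origin. The points $(t,t^{2m},0)\in A_1$ and $(t,t^{2m},t^{2m+1})\in A_2$ exclude every larger order.

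## CONCLUSION

In the generality of [1], no concave gauge with $\omega(t)/t$ unbounded can replace the linear one in the second-order sum rule. For $C^{1,\eta}$ graphs, we have determined the gauges that can, and each of them already implies metric subregularity. For sufficiently smooth, Hölder subregular pairs in finite dimensions that satisfy the TP-derivative condition, metric subregularity is also necessary for the rule in any non-vacuous direction. Graphs with boundary or corners are not covered by the last two statements, and Example 3.3(ii) shows that the self-improvement fails for them.
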